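# A Small-Jump Criterion for Global Smoothness of Bellman Equations and Mean-field Optimal Controls with Additive Lévy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** *We consider Bellman equations driven by an additive square-integrable Lévy noise, with a smooth Hamiltonian that is locally uniformly concave in the gradient. In dimension one we prove that the solution stays smooth, for all smooth data with bounded derivatives, if and only if the noise has unbounded variation. The Lévy measure needs no density, symmetry or scaling, and the noise need not have any smoothing effect of its own. In higher dimension we prove global smoothness under a divergence condition on the small jumps, imposed simultaneously in all directions missed by the Brownian part. This condition is also necessary for rotation invariant noise and for noise with i.i.d. coordinates. Under the same condition, mean-field problems with smooth data, additive drift control and uniformly convex control cost have an optimal control adapted to the noise. Every control satisfying their maximum principle is a smooth feedback, and is the unique minimizer among controls with the same mean trajectory. No convexity in the state or in its mean is assumed.*

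**Keywords:** *Mean-field SDEs. Jump processes. Maximum principle. Bellman equation. Global regularity. Fractal Burgers equation.*

## 1. Introduction

This paper concerns the controlled mean-field system in $\mathbb R^d$

$$
\begin{cases}
dx^u(t)=\big[f(t,x^u(t),\mathbb Ex^u(t))+u(t)\big]dt+d\xi(t),\qquad x^u(0)=\zeta,\\[2pt]
d\xi(t)=\sigma\,dW(t)+\displaystyle\int_{\mathbb R^d}\theta\,N(d\theta,dt).
\end{cases}\tag{1.1}
$$

Here $W$ is a Brownian motion, $N$ is a compensated Poisson measure with characteristic $\mu(d\theta)dt$, and the constant matrix $\sigma$ may vanish. The cost to be minimized is

$$
J(u)=\mathbb E\Big[h(x^u(T),\mathbb Ex^u(T))+\int_0^T\big\{\ell(t,x^u(t),\mathbb Ex^u(t))+\varphi(u(t))\big\}dt\Big].\tag{1.2}
$$

The admissible controls form the Hilbert space $\mathcal U$ of progressively measurable, square-integrable, $\mathbb R^d$-valued processes.

General maximum principles were given by Peng [15] for diffusions, by Tang and Li [17] for jump diffusions, and by Buckdahn, Djehiche and Li [3] for mean-field diffusions. Hafayed and Abbas [8], whose paper is our starting point, combine jumps with interaction through the expected value. Ma, Meng and Tang [13] recently showed that the condition of [17] needs correction when the control enters the jumps. That issue does not arise for (1.1).

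These conditions are only necessary. They do not say whether the resulting forward-backward system has a solution, whether a solution gives a feedback law, or whether it is optimal. The usual answers rely on convexity in the state (Framstad et al. [7]) or on nondegenerate Brownian noise (Ma et al. [12], Delarue [5]). We ask which *jump* noises can play the role of the Brownian one. Once the mean and its multiplier are frozen, this becomes a question of global smoothness for

$$
\partial_tV+LV+H(t,x,\nabla V)=0,\qquad V(T,\cdot)=h_0,\tag{1.3}
$$

where $L$ is the generator of $\xi$. For $d=1$ and $H=-p^2/2$, the function $v(t,x)=V_x(T-t,x)$ solves the Burgers equation $v_t+vv_x=Lv$.

For $L=-(-\Delta)^{\alpha/2}$, the Burgers equation is globally regular if $\alpha\ge1$ and forms shocks if $\alpha<1$; see Kiselev et al. [11] and Alibaud et al. [1]. Hamilton–Jacobi equations, not necessarily concave, were treated by Imbert [10] for $\alpha>1$ and by Silvestre [16] for $\alpha=1$.

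The closest earlier result is that of Dabkowski, Kiselev, Silvestre and Vicol [4]. They consider symmetric kernels comparable to $m(|\theta|)/|\theta|$, where $m$ is smooth, $rm(r)$ is bounded near zero, and $r^\alpha m(r)$ is nonincreasing for some $\alpha>0$. They prove global regularity for the Burgers equation when $\int_0^1m=\infty$, and, under a further bound on $m'$, blow-up otherwise. For this class of kernels, the unbounded variation threshold is theirs.

Our purpose is to prove that this threshold holds on the line with no structural assumption on the small jumps, and to extend the result to $\mathbb R^d$ under condition (H3) below. The following example shows the difficulty. Let $\mu$ put mass $1/(n\theta_n)$ at $\theta_n=2^{-n!}$, $n\ge1$, and let $\sigma=0$. The noise has unbounded variation. But $|\mathbb Ee^{2\pi i\xi(t)/\theta_n}|\to1$, so $\xi(t)$ has no density, and $L$ leaves arbitrarily high frequencies almost undamped. Nevertheless, smooth solutions never break down.

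The proof uses the nonlinearity to reach these frequencies. We subtract finite differences of $D^2V$ from $D^3V$ so that the terms responsible for growth cancel. This gives a Harnack inequality for the Hessian at each scale of the jumps (Lemma 3.3). A second estimate (Lemma 3.4) then shows that blow-up would force the total variation carried by these scales to be finite.

The quotient used in Lemma 3.3 goes back to gradient estimates for the heat equation [9], and correcting a Lyapunov function by commutators is in the spirit of hypocoercivity [18]. That a drift can regularize a singular Lévy noise was observed, for absolute continuity of laws, by Nourdin and Simon [14].

Section 2 contains the notation and the assumptions. Section 3 states and proves the results. Two standard tools are collected in the Appendix.

## 2. Assumptions and statement of the control problem

The filtration $(\mathcal F_t)$ is the augmented filtration of $(W,N)$. The measure $\mu$ on $\mathbb R^d\setminus\{0\}$ satisfies $\int|\theta|^2\mu(d\theta)<\infty$ and may have infinite mass.

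**Basic notations.**

1. We write $\delta_\theta\psi(x)=\psi(x+\theta)-\psi(x)$ and
$$L\psi=\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2\psi)+\int(\delta_\theta\psi-\theta\cdot\nabla\psi)\,\mu(d\theta).$$
2. $\Pi$ is the orthogonal projection onto the range of $\sigma$, and $r_n=2^{-n}$.
3. A continuous function $V$ on $[0,T]\times\mathbb R^d$ is *regular* if its $x$-derivatives of all orders $\ge1$ are bounded and continuous, and so are $\partial_tV$ and all its $x$-derivatives.
4. Tensors carry the Euclidean norm. Repeated tensor indices are summed.
5. $\chi_R$ is an even smooth probability density supported in the ball of radius $R$, with $\|\nabla\chi_R\|_{L^1}\le C/R$.
6. The positive constants $c,C$ may change from line to line.

**Basic assumptions.** The first concerns (1.3), the second the control problem, and the third the noise.

**(H1)** $H(t,x,p)$ and its derivatives of all orders in $(x,p)$ are continuous, and bounded for bounded $p$. Moreover $|H_x|\le C(1+|p|)$, and for each $R$ there is $c_R>0$ such that $H_{pp}\le-c_RI$ for $|p|\le R$. The function $h_0$ is smooth, with bounded derivatives of all orders $\ge1$.

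**(H2)** $f(t,x,y)$, $\ell(t,x,y)$ and their derivatives of all orders in $(x,y)$ are bounded and continuous. The function $h(x,y)$ is smooth, with bounded derivatives of all orders $\ge1$. The function $\varphi$ is smooth, with $cI\le D^2\varphi\le CI$.

**(H3)** For some $\kappa\in(0,1)$,

$$
\sum_{n\ge0}r_n\tau_n=\infty,\qquad\text{where }\ \tau_n=\inf_{|e|=1,\ \sigma^\top e=0}\mu\big\{\theta:\ |\theta|\le r_n,\ |e\cdot\theta|\ge\kappa r_n\big\}
$$

and $\inf\emptyset=\infty$.

**Remark 2.1.** The projection $e\cdot\xi$ has bounded variation exactly when $\sigma^\top e=0$ and $\int|e\cdot\theta|\,\mu(d\theta)<\infty$. Hence (H3) implies that every nonzero projection has unbounded variation. In each of the following cases, (H3) is *equivalent* to unbounded variation of $\xi$.

* **(a)** $d=1$. If $\sigma=0$ and $\kappa=1/2$, the series is comparable to $\int_{|\theta|\le1}|\theta|\,\mu(d\theta)$.
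* **(b)** The coordinates of $\xi$ are i.i.d. This follows from (a), since every unit vector has a coordinate of size at least $d^{-1/2}$.
* **(c)** The law of $\xi$ is invariant under a group of orthogonal matrices acting irreducibly; the group may be finite. Then $\sigma\sigma^\top$ and the second moment matrix of $\mu$ on each shell $\{r_{n+1}<|\theta|\le r_n\}$ are scalar. With $\kappa^2=1/(8d)$, it follows that $\tau_n$ is at least $1/(8d)$ times the mass of that shell.

**Usual Hamiltonian.** The Hamiltonian of (1.1)–(1.2) is $p\cdot(f+a)+\ell+\varphi(a)$. Put

$$\varphi_*(p)=\min_a\{p\cdot a+\varphi(a)\}.$$

The minimum is attained only at $\alpha(p)=(\nabla\varphi)^{-1}(-p)$. The map $\alpha=\nabla\varphi_*$ is smooth and Lipschitz, and $D^2\varphi_*\le-cI$.

**Adjoint equation.** For $u\in\mathcal U$, let $(p,q,\gamma)$ solve the linear mean-field backward equation

$$
\begin{cases}
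dp=-\big\{f_x^\top p+\ell_x+\mathbb E(f_y^\top p+\ell_y)\big\}dt+q\,dW+\displaystyle\int\gamma(\theta)N(d\theta,dt),\\
p(T)=h_x+\mathbb Eh_y.
\end{cases}\tag{2.1}
$$

The coefficients are evaluated along $(x^u,\mathbb Ex^u)$. Taking conditional expectations and using Gronwall's lemma gives $|p|\le C$, independently of $u$.

The variation $z$ of the state in a direction $v\in\mathcal U$ solves $\dot z=f_xz+f_y\mathbb Ez+v$, $z(0)=0$. Itô's formula for $p\cdot z$ then shows that the Gâteaux gradient of $J$ is

$$J'(u)=p+\nabla\varphi(u).\tag{2.2}$$

We call $u$ an *extremal* if it satisfies the maximum principle, which with our signs reads $u=\alpha(p)$, $dt\otimes d\mathbb P$-a.e. By (2.2), every optimal control is an extremal.

## 3. Global smoothness and optimal feedbacks

The main result is the following.

**Theorem 3.1** *(Global smoothness).* *Let (H1) and (H3) hold. For every $T>0$, equation (1.3) has a unique regular solution. The bounds on its derivatives depend only on $T,d,\sigma,\mu$ and the bounds in (H1).*

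**Theorem 3.2** *(Mean-field control).* *Let (H2) and (H3) hold.*

1. *Problem (1.1)–(1.2) has an optimal control in $\mathcal U$.*
2. *For every extremal $u$ there is a deterministic function $P$ such that*
$$p(t)=P(t,x^u(t)),\qquad u(t)=\alpha\big(P(t,x^u(t))\big).$$
*The function $P$ is Lipschitz in $t$, and it is bounded together with all its $x$-derivatives. The bounds do not depend on the extremal.*
3. *Every extremal $u$ is the unique minimizer of $J$ among the controls $v$ with $\mathbb Ex^v(\cdot)=\mathbb Ex^u(\cdot)$.*
4. *If $f,\ell,h$ do not depend on $y$, there is exactly one extremal, and it is optimal.*

**Theorem 3.3** *(Necessity of unbounded variation).* *Suppose that $e\cdot\xi$ has bounded variation for some unit vector $e$. Let $T>0$, $\zeta=0$, $f=0$, $\ell=0$ and $\varphi(a)=|a|^2/2$. There is $h=h(x)$ satisfying (H2) for which the problem has at least two extremals, one of them not optimal. Equation (1.3) with $H=-|p|^2/2$ and $h_0=h$ has no regular solution.*

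Together with Remark 2.1, these theorems give the following.

**Corollary 3.1.** *Let $d=1$, or let $\xi$ be as in Remark 2.1(b) or (c). Then (1.3) has a regular solution for all data satisfying (H1) if and only if $\xi$ has unbounded variation.*

In Theorem 3.1, the moment assumption on the large jumps serves only to give a meaning to $L$ on functions of linear growth. If $h_0$ is bounded and the compensator in $L$ is truncated as usual, the same proof applies to any Lévy measure satisfying (H3).

The proof of Theorem 3.1 rests on four lemmas. Fix the bounds in (H1). Let $\mathcal V$ be the family of all regular solutions of (1.3) with $L$ replaced by $L+\varepsilon\Delta$, $0<\varepsilon\le1$, and with data obeying these bounds. Such solutions exist by Lemma A2. All constants below are uniform over $\mathcal V$.

For $V\in\mathcal V$ put

$$b=H_p(t,x,\nabla V),\qquad G_{il}=\partial_ib_l,\qquad \mathcal P=-(\partial_t+b\cdot\nabla+L+\varepsilon\Delta).$$

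Since $L$ commutes with translations,

$$
\mathcal P\nabla\psi=\nabla\mathcal P\psi+G\nabla\psi,\qquad
\mathcal P\delta_\theta\psi=\delta_\theta\mathcal P\psi+\delta_\theta b\cdot\nabla\psi(\cdot+\theta).\tag{3.1}
$$

For any measure $\nu\le\mu$, any vector-valued $Y$, and any $\rho\ge1$, we also have

$$
\mathcal P|Y|^2\le2Y\cdot\mathcal PY-c|\Pi\nabla Y|^2-\int|\delta_\theta Y|^2\nu(d\theta),\tag{3.2}
$$

$$
\mathcal P\frac{|Y|^2}{\rho}\le\frac{2Y\cdot\mathcal PY}{\rho}-\frac{|Y|^2}{\rho^2}\mathcal P\rho-\int\rho(\cdot+\theta)\Big|\delta_\theta\frac Y\rho\Big|^2\nu(d\theta).\tag{3.3}
$$

Indeed, $|Y|^2$ and $|Y|^2/\rho$ are convex functions of $(Y,\rho)$, and the integrands are their exact first-order Taylor remainders. In (3.2), $\Pi$ acts on the differentiation index.

**Lemma 3.1.** *We have $|\nabla V|\le C$. There is a constant $k_0$ such that $A:=k_0I-D^2V\ge I$. Set $\rho=\operatorname{tr}A$ and $U_{ijk}=\partial_iA_{jk}$. Then, for some $c_0>0$,*

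$$
\operatorname{tr}(\Pi A)\le C,\qquad|\mathcal PA|\le C\rho^2,\qquad\mathcal P\rho\ge c_0\rho^2-C\rho,\tag{3.4}
$$

$$
\mathcal PU_{ijk}=G_{il}U_{ljk}+G_{jl}U_{lki}+G_{kl}U_{lij}+O(\rho^3).\tag{3.5}
$$

**Proof.** Differentiation gives $\mathcal P\nabla V=H_x$, so Lemma A1 bounds $\nabla V$. A second differentiation gives

$$
\mathcal PD^2V=D^2V\,H_{pp}\,D^2V+H_{xp}D^2V+D^2V\,H_{px}+H_{xx}.\tag{3.6}
$$

By uniform concavity and Young's inequality, $\mathcal P(e^\top D^2Ve)\le C$ for every unit vector $e$. Lemma A1 then gives $k_0$.

In particular $\rho\ge1$ and $|A|+|D^2V|+|G|\le C\rho$. The last two estimates in (3.4) now follow from (3.6). Differentiating (3.6) once more and using (3.1) gives (3.5).

Finally, (3.6) and (3.2) give

$$\mathcal P\operatorname{tr}(\Pi A)\le C(1+|\Pi D^2V|^2),\qquad \mathcal P|\nabla V|^2\le C-c|\Pi D^2V|^2.$$

Apply Lemma A1 to $\operatorname{tr}(\Pi A)$ plus a large multiple of $|\nabla V|^2$. ∎

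If $\Pi=I$, this already bounds $D^2V$. Until that bound is proved, we therefore assume $\Pi\ne I$. The next lemma extracts from $\mu$ a nondegenerate piece at each scale.

**Lemma 3.2.** *There are numbers $0\le a_n\le1/r_n$ and, when $a_n>0$, probability measures $\pi_n$ on $\{|\theta|\le r_n\}$, such that $\sum a_n\pi_n\le\mu$, $\sum r_na_n=\infty$, and*

$$
\int|z\cdot\theta|\,\pi_n(d\theta)+r_n|\Pi z|\ge c\,r_n|z|\qquad(z\in\mathbb R^d).\tag{3.7}
$$

**Proof.** Let $e_1,\dots,e_{n_1}$ be a $\kappa/2$-net of the unit sphere of $\ker\sigma^\top$. Each $\theta$ lies in at most $n_2=n_2(\kappa)$ of the shells $\{\kappa r_n\le|\theta|\le r_n\}$. Put $a_n=\min(\tau_n/n_2,1/r_n)$. Then $\sum r_na_n=\infty$ by (H3).

Let $\pi_n$ be the average over $j$ of the normalized restrictions of $\mu$ to $\{|\theta|\le r_n,\ |e_j\cdot\theta|\ge\kappa r_n\}$. The measure $a_n\pi_n$ is carried by the $n$-th shell and is at most $\mu/n_2$. Hence $\sum a_n\pi_n\le\mu$.

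For $z'=z-\Pi z$, the net property gives

$$\int|z'\cdot\theta|\,\pi_n(d\theta)\ge\frac{\kappa r_n|z'|}{2n_1}.$$

The left side of (3.7) dominates both this integral and $r_n|\Pi z|$. ∎

The following lemma is the key step.

**Lemma 3.3** *(Harnack inequality for the Hessian).* *There is $\eta>0$, independent of $n$ and of $V\in\mathcal V$, with the following property. If $\rho\le\eta a_n$ on $[t_0,T]\times\mathbb R^d$, then*

$$
\tfrac12\rho(t,x)\le\rho(t,x+\theta)\le2\rho(t,x)\qquad(t\ge t_0,\ |\theta|\le r_n).\tag{3.8}
$$

**Proof.** Drop the index $n$. We shall first fix a small $\beta\le1/(2\sqrt d)$, then a small $\eta\le\beta^2$, and prove

$$|U|\le\beta\rho/r.\tag{3.9}$$

Since $|\nabla\rho|\le\sqrt d\,|U|$, this implies (3.8). It also implies $|\delta_\theta\rho|\le C\beta\rho$ for $|\theta|\le r$.

The hypothesis gives

$$1\le\rho\le\eta a\le\eta/r.\tag{3.10}$$

At time $T$ we therefore have $|U|\le C\le C\eta\rho/r$. The function $t\mapsto\sup_x|U|/\rho$ is continuous. It thus suffices to assume (3.9) on an interval $[t_1,T]\subset[t_0,T]$ and to improve it there by a factor of two.

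*Step 1: a corrected third derivative.* By (3.7),

$$\Sigma:=\int\theta\theta^\top\pi(d\theta)+r^2\Pi\ge cr^2I.$$

Define the discrete gradient

$$\widetilde\nabla\psi=\Sigma^{-1}\Big(\int\theta\,\delta_\theta\psi\,\pi(d\theta)+r^2\Pi\nabla\psi\Big),$$

which agrees with $\nabla\psi$ on affine functions. Put

$$S_{ijk}=\widetilde\nabla_iA_{jk},\qquad Z_{ijk}=U_{ijk}-S_{ijk}-S_{jki}-S_{kij},\qquad Y=(Z,S).$$

The tensor $U$ is a fixed linear function of $Y$. Introduce also the nonnegative quantities $E$ and $\mathcal D$ given by

$$
E^2=\frac1{r^2}\int|\delta_\theta A|^2\pi(d\theta)+|\Pi\nabla A|^2,\qquad
\mathcal D=a\int\rho(\cdot+\theta)\Big|\delta_\theta\frac Y\rho\Big|^2\pi(d\theta).
$$

Then $|S|\le CE$. We have the identity

$$\delta_\theta Y=\rho(\cdot+\theta)\,\delta_\theta(Y/\rho)+(Y/\rho)\,\delta_\theta\rho.$$

With the Cauchy–Schwarz inequality and $\rho\le\eta a\le\beta^2a$, it gives

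$$\int|\delta_\theta U|\,\pi(d\theta)\le C\beta\big(\sqrt{\mathcal D}+|Y|\big).\tag{3.11}$$

*Step 2: cancellation.* By (3.9) and (3.10),

$$|D^2b|\le C(|U|+\rho^2)\le C\beta\rho/r.$$

For $|\theta|\le r$, (3.8) therefore gives $|\delta_\theta b|\le C\rho r$ and $|\delta_\theta b-G^\top\theta|\le C\beta\rho r$. Consequently

$$
\delta_\theta b\cdot\nabla A_{jk}(\cdot+\theta)=\theta^\top G\nabla A_{jk}+O\big(\rho r(\beta|U|+|\delta_\theta U|)\big).\tag{3.12}
$$

By (3.6), $\mathcal PA$ is a quadratic polynomial in $A$ whose coefficients are bounded smooth functions of $(x,\nabla V)$. Hence

$$|\delta_\theta\mathcal PA|\le C(\rho|\delta_\theta A|+\rho^3r),\qquad|\Pi\nabla\mathcal PA|\le C(\rho|\Pi\nabla A|+\rho^3).$$

It follows that $|\widetilde\nabla\mathcal PA|\le C\rho(E+\rho^2)$.

Now apply (3.1) to the definition of $S$, and use (3.11) and (3.12). The leading terms add up to $\Sigma^{-1}\Sigma\,G\nabla A_{jk}$. Thus

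$$
\mathcal PS_{ijk}=G_{il}U_{ljk}+O(\rho\mathcal R),\qquad\mathcal R:=\beta|Y|+\beta\sqrt{\mathcal D}+E+\rho^2.
$$

On subtracting the three cyclic permutations of this identity from (3.5), all terms containing $G$ cancel. We obtain

$$|\mathcal PZ|\le C\rho\mathcal R,\qquad|\mathcal PS|\le C\rho(|Y|+\mathcal R).$$

Since $|S|\le CE$ and $|S|\le|Y|$, these two bounds give

$$|Y\cdot\mathcal PY|\le C\rho|Y|\mathcal R.\tag{3.13}$$

*Step 3: comparison.* By (3.3) with $\nu=a\pi$, together with (3.4) and (3.13),

$$\mathcal P\frac{|Y|^2}\rho\le C|Y|\mathcal R-c_0|Y|^2-\mathcal D+C\frac{|Y|^2}\rho.$$

The constants so far do not depend on $\beta$ or $\eta$. Fix $\beta$ so small that Young's inequality yields

$$\mathcal P\frac{|Y|^2}\rho\le C\Big(E^2+\rho^4+\frac{|Y|^2}\rho\Big).$$

Since $ar^2\le1$, (3.2) and (3.4) give $\mathcal P|A|^2\le C\rho^3-c\,ar^2E^2$. For a large constant $C_1$, the function

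$$\Psi=\frac{|Y|^2}\rho+\frac{C_1}{ar^2}|A|^2$$

therefore satisfies, by (3.10),

$$\mathcal P\Psi\le C\Psi+C\Big(\rho^4+\frac{\rho^3}{ar^2}\Big)\le C\Psi+\frac{C\eta}{r^2}\rho^2.$$

At time $T$ we have $|Y|\le C$, so (3.10) also gives $\Psi(T,\cdot)\le C\eta r^{-2}\rho(T,\cdot)$.

Let $B(t)=C_2\eta r^{-2}e^{C_2(T-t)}$ and $\Phi=\Psi-B\rho$. By (3.4),

$$\mathcal P\Phi\le C\Phi+(C-C_2)B\rho+\Big(\frac{C\eta}{r^2}-c_0B\Big)\rho^2.$$

For $C_2$ large, independently of $\eta$, we get $\mathcal P\Phi\le C\Phi$ and $\Phi(T,\cdot)\le0$. Lemma A1 gives $\Phi\le0$. Hence

$$|U|\le C|Y|\le C\sqrt\eta\,\rho/r.$$

For $\eta$ small this is at most $\beta\rho/(2r)$, as required. ∎

The next lemma concerns the Taylor remainder

$$
\mathcal B_\theta=\frac{k_0}2|\theta|^2+\theta\cdot\nabla V-\delta_\theta V=\int_0^1(1-s)\,\theta^\top A(\cdot+s\theta)\theta\,ds.
$$

Because $A\ge0$,

$$0\le\mathcal B_\theta\le k_0|\theta|^2-\theta\cdot\delta_\theta\nabla V.\tag{3.14}$$

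**Lemma 3.4.** *Let $0<R\le\omega$, and suppose that $|\delta_\theta\nabla V|\le\omega$ on $[0,T]\times\mathbb R^d$ whenever $|\theta|\le R$. Then*

$$|D^2V*\chi_R|+\rho*\chi_R\le C\omega/R.\tag{3.15}$$

*If $\nu\le\mu$ is a finite measure on $\{|\theta|\le R\}$ and $v=\int|\theta|^2\nu(d\theta)$, then*

$$\int\mathcal B_\theta\,\nu(d\theta)\le C\omega\Big(\omega+\frac vR\Big).\tag{3.16}$$

**Proof.** For (3.15), move one derivative onto $\chi_R$ and use $\int\nabla\chi_R=0$ and $\omega/R\ge1$.

For (3.16) we may assume $v>0$. Put

$$\mathcal B=\int\mathcal B_\theta\,\nu(d\theta),\qquad\Gamma=\int|\delta_\theta\nabla V|^2\nu(d\theta),\qquad\psi=\int\chi_R(z)\,\delta_z\nabla V\,dz.$$

The equation gives

$$-\mathcal P\mathcal B_\theta=\delta_\theta\big[H(t,\cdot,\nabla V)\big]-H_p\cdot\delta_\theta\nabla V-H_x\cdot\theta.$$

By Taylor's formula, $\mathcal P\mathcal B\le C(\Gamma+v)$.

Next, $|\psi|\le\omega$. For $|z|\le R$, (3.1) gives $|\mathcal P\delta_z\nabla V|\le C\omega\rho(\cdot+z)$. Hence $|\mathcal P\psi|\le C\omega^2/R$ by (3.15). Since $\psi=\nabla V*\chi_R-\nabla V$, (3.15) also gives

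$$\int|\delta_\theta\psi|^2\nu(d\theta)\ge\frac\Gamma2-\frac{Cv\omega^2}{R^2}.$$

By (3.14), $\mathcal B^2\le2k_0^2v^2+2v\Gamma$. Using (3.2), we find for a large constant $C_3$ that

$$
\mathcal P\big(\mathcal B+C_3|\psi|^2\big)\le-\frac{\mathcal B^2}{2v}+C\Big(\frac{\omega^3}R+\frac{v\omega^2}{R^2}\Big).
$$

For $C_4$ large, the right side is nonpositive wherever

$$\Phi:=\mathcal B+C_3|\psi|^2-C_4\,\omega(\omega+v/R)$$

is positive. At time $T$ we have $\mathcal B\le Cv\le C\omega v/R$, so we may also arrange $\Phi(T,\cdot)\le0$. Lemma A1 gives $\Phi\le0$. ∎

**Proof of Theorem 3.1.** We first show that $\rho$ is bounded over $\mathcal V$. Suppose that it is not. Put $w_n=r_na_n$ and

$$\omega_n=r_n+\sup\big\{|\delta_\theta\nabla V(t,x)|:\ V\in\mathcal V,\ t\in[0,T],\ x\in\mathbb R^d,\ |\theta|\le r_n\big\}.$$

The sequence $\omega_n$ is finite and nonincreasing.

*Step 1: a lower bound at every scale.* We claim that

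$$w_n\le C_5\,\omega_n\qquad\text{for all }n.\tag{3.17}$$

Let $C_0$ bound $\rho(T,\cdot)$ over $\mathcal V$. If $\eta a_n\le C_0$, the claim follows from $r_n\le\omega_n$.

Otherwise choose $V\in\mathcal V$ with $\sup\rho>\eta a_n$. Let $t_0$ be the last time at which $\sup_x\rho=\eta a_n$, and choose $x$ with $\rho(t_0,x)\ge\eta a_n/2$. By Lemma 3.3, $\rho(t_0,\cdot)\ge\eta a_n/4$ on the ball of radius $r_n$ about $x$. Now (3.15) gives (3.17).

*Step 2: halving the oscillation.* Fix $n$, and write $R=r_n$ and $\omega=\omega_n$. Let $M$ and the integer $l\ge1$ be large constants, chosen below.

Let $n'\ge n$ be the first index for which $D:=\sum_{j=n}^{n'}w_j\ge M\omega$. It exists by Lemma 3.2, and $D\le(M+C_5)\omega$ by (3.17). Take $\nu=\sum_{j=n}^{n'}a_j\pi_j$. Again by (3.17),

$$\int|\theta|^2\nu(d\theta)\le\sum_{j\ge n}w_jr_j\le2C_5\,\omega R.$$

Lemma 3.4 therefore gives $\int\mathcal B_\theta\,\nu(d\theta)\le C\omega^2$, with $C$ independent of $M$ and $l$.

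Put $n''=n'+2l$. Let $V\in\mathcal V$, $|x-x'|\le r_{n''}$, and $z=\nabla V(t,x)-\nabla V(t,x')$. For $|\theta|\le R$, the function $\delta_\theta V$ is $\omega$-Lipschitz in space. Since $\mathcal B_\theta\ge0$, this gives

$$|z\cdot\theta|\le\mathcal B_\theta(t,x)+\mathcal B_\theta(t,x')+\omega r_{n''}.\tag{3.18}$$

If $\theta$ lies in the range of $\sigma$, then $\mathcal B_\theta\le C|\theta|^2$ by (3.4). Taking $\theta$ of length $2^{-l}R$ parallel to $\Pi z$ yields $|\Pi z|\le C2^{-l}\omega$.

Next integrate (3.18) against $\nu$, whose mass is at most $D/r_{n'}$. By (3.7),

$$cD|z|\le\int|z\cdot\theta|\,\nu(d\theta)+D|\Pi z|\le C\omega^2+C2^{-l}\omega D.$$

Thus $|z|\le C(M^{-1}+2^{-l})\omega$. Fix $M$ and $l$, independently of $n$, so that $|z|\le\omega/4$. Since also $r_{n''}\le\omega/4$, we have found $n''>n$ with

$$\omega_{n''}\le\tfrac12\omega_n,\qquad\sum_{n\le j<n''}w_j\le(M+2lC_5)\,\omega_n.$$

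*Step 3: contradiction.* Iterating Step 2 from $n=0$ gives

$$\sum_{j\ge0}w_j\le2(M+2lC_5)\,\omega_0<\infty.$$

This contradicts Lemma 3.2. Hence $D^2V$ is bounded uniformly over $\mathcal V$.

*Step 4: passage to the limit.* Let $j\ge3$, and suppose that the derivatives of orders $1,\dots,j-1$ are uniformly bounded. Differentiating the equation gives $|\mathcal PD^jV|\le C(1+|D^jV|)$, with $C$ depending on $j$. Lemma A1 then bounds $D^jV$. The equation bounds the time derivatives.

By the Arzelà–Ascoli theorem, along some sequence $\varepsilon\to0$ the solutions with the given data converge locally uniformly, together with their $x$-derivatives. The limit is a regular solution of (1.3) with the same bounds.

The difference of two regular solutions is bounded and solves a linear equation with bounded Lipschitz drift and zero terminal value. It vanishes by Lemma A1. ∎

**Proof of Theorem 3.2.** We use the decoupling idea of [12]. Let $u\in\mathcal U$ be arbitrary, with state $x$ and adjoint $p$. Define

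$$m(t)=\mathbb Ex(t),\qquad\Lambda(t)=\mathbb Eh_y+\int_t^T\mathbb E(f_y^\top p+\ell_y)\,ds,$$

$$H^u(t,x,z)=(z+\Lambda(t))\cdot f(t,x,m(t))+\ell(t,x,m(t))+\varphi_*(z+\Lambda(t)).$$

The function $\Lambda$ is bounded and Lipschitz, uniformly in $u$. Thus $H^u$ and $h_0=h(\cdot,m(T))$ satisfy (H1) with bounds independent of $u$. Let $V^u$ be the solution given by Theorem 3.1, and put $P^u=\Lambda+\nabla V^u$. This function has the bounds stated in assertion 2.

Set $\varrho(t)=p(t)-P^u(t,x(t))$. Then $\varrho(T)=0$. By Itô's formula, up to a martingale increment,

$$d\varrho=-\big\{f_x^\top\varrho+D^2V^u\,\big(u-\alpha(P^u(t,x))\big)\big\}dt.$$

The uniform convexity of $\varphi$ and (2.2) give $|u-\alpha(p)|\le C|J'(u)|$. The drift of $\varrho$ is therefore bounded by $C(|\varrho|+|J'(u)|)$. Conditional expectations and Gronwall's lemma yield

$$
\sup_t\mathbb E|\varrho(t)|^2+\big\|u-\alpha(P^u(\cdot,x))\big\|_{\mathcal U}^2\le C\|J'(u)\|_{\mathcal U}^2.\tag{3.19}
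$$

For an extremal the right side vanishes. This proves assertion 2.

*Proof of assertion 1.* The functional $J$ is continuous, Gâteaux differentiable and bounded below on $\mathcal U$. For any such functional, Ekeland's principle [6] provides a minimizing sequence $u_n$ with $J'(u_n)\to0$.

By (2.2) this sequence is bounded, so the means $m_n$ are equicontinuous. Along a subsequence, $m_n\to m$ uniformly and $P^{u_n}\to P$ locally uniformly, where $P$ is bounded and Lipschitz. Let $\hat x$ be the strong solution of

$$d\hat x=\big[f(t,\hat x,m(t))+\alpha(P(t,\hat x))\big]dt+d\xi,\qquad\hat x(0)=\zeta.\tag{3.20}$$

By (3.19) and Gronwall's lemma, $x^{u_n}\to\hat x$ in mean square and $u_n\to\alpha(P(\cdot,\hat x))$ in $\mathcal U$. The limit is optimal.

*Proof of assertion 3.* Let $u$ be an extremal and suppose $\mathbb Ex^v=m=\mathbb Ex^u$. Then $\mathbb E(f+v)=\dot m$ along $x^v$. Itô's formula for $V^u(t,x^v(t))$ gives

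$$
J(v)=V^u(0,\zeta)-\int_0^T\Lambda\cdot\dot m\,dt+\mathbb E\int_0^T\big[\varphi(v)+P^u\cdot v-\varphi_*(P^u)\big]dt,
$$

with $P^u$ evaluated at $(t,x^v(t))$. The last integrand is nonnegative, and it vanishes for $v=u$. If it vanishes for $v$, then $v=\alpha(P^u(\cdot,x^v))$ and $x^v$ solves (3.20) with $P=P^u$. Pathwise uniqueness gives $v=u$.

*Proof of assertion 4.* Without mean-field terms, $\Lambda=0$ and $V^u$ does not depend on $u$. By (3.19), all extremals solve the same equation (3.20), so they coincide. By assertion 1 there is an extremal, and it is optimal. ∎

The restriction on the mean in assertion 3 cannot be dropped. If $f=0$, $\ell=0$ and $h=h(y)$, every critical point of $a\mapsto T\varphi(a)+h(\zeta+Ta)$ is a constant extremal.

**Proof of Theorem 3.3.** We use monotone iteration, as Antonelli and Hamadène [2] did for Brownian forward-backward equations.

Let $\Xi(t)$ be the total variation of $e\cdot\xi$ on $[0,t]$. It is a subordinator with finite mean, so $\Xi(t)/t$ is a reversed martingale. By Doob's inequality there is $\lambda$ with $\mathbb P(\sup_{t>0}\Xi(t)/t>\lambda)\le1/6$. Put

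$$F=\{\Xi(t)\le\lambda t\ \text{ for all }t\le T\},\qquad Q(t)=\mathbb P(F^c\mid\mathcal F_t).$$

Then $\mathbb P(F^c)\le1/6$. Since the increments of $\Xi$ are stationary and independent, $Q(t)\le1/6$ on $F$.

Take $M$ with $(M/2-\lambda)T\ge1$. Let $\vartheta$ be smooth and nondecreasing, with $\vartheta(0)=0$, equal to $-M$ on $(-\infty,-1]$ and to $2M$ on $[1,\infty)$. Set

$$h(x)=-\int_0^{e\cdot x}\vartheta(s)\,ds.$$

For a scalar control $v$, write

$$X^v=\int_0^Tv\,dt+e\cdot\xi(T),\qquad(\mathcal Tv)(t)=\mathbb E\big[\vartheta(X^v)\mid\mathcal F_t\big].$$

The control $ve$ is an extremal exactly when $v=\mathcal Tv$. The map $\mathcal T$ preserves order and takes values in $[-M,2M]$.

Let $v_0=-M+3MQ$. On $F$ we have $v_0\le-M/2$, hence $X^{v_0}\le-1$. Therefore

$$\mathcal Tv_0\le-M(1-Q)+2MQ=v_0.$$

The iterates of $v_0$ decrease to a fixed point $v^-$ with $X^{v^-}\le-1$ on $F$. In the same way, the iterates of $2M-3MQ$ increase to a fixed point $v^+$ with $X^{v^+}\ge1$ on $F$. These are two distinct extremals.

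To compare costs, note that $h(x)\ge M\,e\cdot x$ when $e\cdot x\le0$, and that for all $x$

$$-2M|e\cdot x|\le h(x)\le-2M(e\cdot x-1).$$

Completing squares separately on $F$ and $F^c$ gives

$$J(v^-e)\ge-\tfrac12M^2T-\tfrac13M^2T-2M\,\mathbb E\,\Xi(T).$$

On the other hand, $J(2Me)\le-2M^2T+2M$. For large $M$, the extremal $v^-e$ is not optimal.

Finally, the derivation of (3.19) used only the existence of a regular solution. If one existed here, all extremals would solve the same Lipschitz equation (3.20). This contradicts $v^-\ne v^+$. ∎

**Conclusions.** For additive square-integrable Lévy noise on the line, and data as in (H1), unbounded variation is exactly the condition for global smoothness of the Bellman equation. The same holds in $\mathbb R^d$ for the noises of Remark 2.1(b) and (c). Under (H2) and (H3), the mean-field maximum principle has solutions, all of them are smooth feedbacks, and at least one is optimal.

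For general noise in dimension $d\ge2$ a gap remains. Unbounded variation in every direction is necessary, whereas (H3) asks that the different directions be active at comparable scales and at angles bounded away from zero. We have not decided whether the necessary condition suffices. State-dependent or controlled noise coefficients, which are allowed in [8], are not covered.

## Appendix

**Lemma A1** *(Comparison).* *Let $\mathcal P=-(\partial_t+b\cdot\nabla+L+\varepsilon\Delta)$, where $\varepsilon\ge0$ and $b$ is bounded, measurable and Lipschitz in $x$. Let $\Phi$ be bounded and regular on $[t_1,T]\times\mathbb R^d$.*

1. *If $\mathcal P\Phi\le C$, then $\Phi\le\sup\Phi(T,\cdot)+CT$.*
2. *If $\Phi$ is vector-valued and $|\mathcal P\Phi|\le C(1+|\Phi|)$, then $1+|\Phi|\le e^{CT}(1+\sup|\Phi(T,\cdot)|)$.*
3. *If $\Phi(T,\cdot)\le0$ and $\mathcal P\Phi\le C\Phi$ on $\{\Phi>0\}$, then $\Phi\le0$.*

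**Proof.** Let $X$ be the process with generator $b\cdot\nabla+L+\varepsilon\Delta$ started from $(t,x)$. Itô's formula gives

$$\Phi(t,x)=\mathbb E\Big[\Phi(T,X_T)+\int_t^T\mathcal P\Phi(s,X_s)\,ds\Big].$$

This proves 1, and with Gronwall's lemma it proves 2. For 3, convexity gives $\mathcal P(\Phi_+^3)\le3\Phi_+^2\,\mathcal P\Phi\le3C\Phi_+^3$. Apply the same formula and Gronwall's lemma to $\Phi_+^3$. ∎

**Lemma A2** *(The viscous equation).* *Under (H1), equation (1.3) with $L$ replaced by $L+\varepsilon\Delta$, $\varepsilon>0$, has a regular solution.*

**Proof.** Multiply $H$ by a smooth cutoff in $p$ with values in $[0,1]$, and call the result $\widehat H$. The semigroup $\mathcal S_t$ of $L+\varepsilon\Delta$ is a contraction for the supremum norm, commutes with derivatives, and satisfies $\|\nabla\mathcal S_t\psi\|_\infty\le C_\varepsilon t^{-1/2}\|\psi\|_\infty$.

The Picard iterates for $w=V-h_0$ in

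$$w(t)=\int_t^T\mathcal S_{s-t}\big[(L+\varepsilon\Delta)h_0+\widehat H(s,\cdot,\nabla h_0+\nabla w(s))\big]ds$$

therefore converge uniformly on $[0,T]\times\mathbb R^d$, together with their gradients. After differentiation the highest derivative enters linearly. The singular Gronwall lemma thus bounds all derivatives by induction, and $V$ is regular.

The inequality $|\widehat H_x|\le C(1+|p|)$ does not depend on the cutoff. By Lemma A1(2), neither does the bound on $\nabla V$. A sufficiently wide cutoff is therefore inactive. ∎
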